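\documentclass{article}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf E}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On a control system with unbounded random coefficients\\ on a temporal tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The problem of bringing a system with aftereffect to rest with least energy goes back to
N.\,N.~Krasovskii~\cite{Kras}, who dealt with retarded equations, and to
A.\,L.~Skubachevskii~\cite{Skub}, who dealt with neutral ones. S.\,A.~Buterin
\cite{But23,But24} carried it over to finite temporal trees, whose internal vertices are the
moments at which the process branches into scenarios; see also~\cite{Led}. In~\cite{But25}
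he considered the system
\begin{equation}\label{sys}
y'(t)+b(t)y(t)=u(t),\quad 0<t<T,\qquad y(0)=\varphi,\quad y(T)=\psi,
\end{equation}
in which the scalar coefficient $b$ is redrawn at integer moments from a \emph{bounded
countable} subset of $\CC$. The scenarios then form an infinite tree. By Theorems~1--3
of~\cite{But25}, minimizing the expected energy is equivalent to a boundary value problem on
this tree with Kirchhoff-type conditions, the operator of that problem is self-adjoint and
positive definite, and the problem is uniquely solvable in a weighted space $W_2^2$.

Terminal constraints are also studied in stochastic linear-quadratic control. P.~Bank and
M.~Vo\ss~\cite{BV} gave a solvability criterion for an auxiliary scalar problem in terms of a
supersolution of a backward Riccati equation. J.~Ackermann, T.~Kruse, P.~Petrov and
A.~Popier~\cite{AKPP} recently treated vector systems whose final state must lie in a random
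subspace. They allow unbounded weights in the cost, but the drift matrix is bounded and the
filtration is Brownian.

Here we remove the boundedness of $b$ and find the conditions that replace it. Let $b$ be a
discrete-time process with values in the $n\times n$ matrices, with no restriction on its set
of states. The equivalence with a boundary value problem and the self-adjointness hold for
every such process, provided that the Kirchhoff conditions are imposed only in certain
directions (Theorems~\ref{t1} and~\ref{t2}). Under a nondegeneracy condition, which holds both
for bounded processes and for processes with independent values, we find these directions and
all reachable square integrable targets (Lemma~\ref{l2} and Theorem~\ref{t3}). Under the same
condition, solvability for all nonrandom data depends only on the real parts of the
eigenvalues of $b$ on the last time interval, and no moment of the norm of $b$ is needed.

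In the basic model of~\cite{But25}, where the new values of $b$ are independent copies of a
scalar random variable $\theta$, the answer is as follows (Theorems~\ref{t2}--\ref{t4}). The
operator is self-adjoint and positive definite for every law of $\theta$, and
\begin{center}
\begin{tabular}{l|l}
for all $\varphi,\psi\in\CC$ the optimal trajectory & if and only if\\ \hline
exists & $\E\max(\re\theta,0)<\infty$\\
exists and obeys the usual Kirchhoff conditions & $\E|\re\theta|<\infty$\\
exists and lies in the weighted space $W_2^s$, $s\in\mathbb N$ &
$\E\bigl[|\theta|^{2s}/(1+|\re\theta|)\bigr]<\infty$
\end{tabular}
\end{center}
Finally, Theorem~\ref{t5} gives a solvability criterion for the scalar equation when the
switchings occur at Poisson moments. There the imaginary part of $\theta$ enters through a
logarithmic moment.

\medskip
Let $T\ge2$ be an integer, and let $\F_1\subset\dots\subset\F_T$ be $\sigma$-algebras on a
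probability space, with $\F_1$ trivial. Put $\E_k=\E(\,\cdot\mid\F_k)$. On $(k-1,k)$ the
coefficient in~\eqref{sys} equals an arbitrary $\F_k$-measurable complex $n\times n$ matrix
$b_k$. The vector $\varphi\in\CC^n$ is fixed, and $\psi$ is an $\F_T$-measurable vector.
Relations between random quantities are understood almost surely. We write
$\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and the norm in $\CC^n$, and
$|\cdot|$ also for the operator norm. The inner product and the norm in $L_2((0,1);\CC^n)$
are $(\cdot,\cdot)$ and $\|\cdot\|$.

A \emph{trajectory} is a tuple $y=[y_k]_{k=1}^T$ of $\F_k$-measurable random elements $y_k$
of $W_2^1([0,1];\CC^n)$ such that
\begin{equation}\label{match}
y_k(1)=y_{k+1}(0),\quad 1\le k<T.
\end{equation}
Its control is $u=[u_k]$, where $u_k=\ell_ky:=y_k'+b_ky_k$. For $s=0,1,\dots$ let $W^s$ be
the Hilbert space of all tuples with $\F_k$-measurable components and
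$$
\|y\|_s^2:=\E\sum_{k=1}^T\|y_k\|^2_{W_2^s[0,1]}<\infty.
$$
If each $\F_k$ is generated by a countable partition, then its atoms are the edges of the
$k$th tier of the tree in~\cite{But25}, their probabilities are the weights $\alpha_j$ used
there, and $W^s=W^s_{2,\alpha}$. By $\mathcal V$ we denote the variational problem
\begin{equation}\label{var}
J(y):=\E\sum_{k=1}^T\|\ell_ky\|^2\to\min,\qquad y_1(0)=\varphi,\quad y_T(1)=\psi,
\end{equation}
on the set of trajectories with $J(y)<\infty$.

We begin with a single edge and a nonrandom matrix $b$. Put
$$
G_b=\int_0^1e^{-bt}e^{-b^*t}\,dt,\qquad q_b(z)=\langle G_b^{-1}z,z\rangle .
$$
By the classical Gramian formula, the minimum of $\|y'+by\|^2$ under the conditions $y(0)=x$,
$y(1)=z$ equals
$$
Q_b(x,z)=q_b(z-e^{-b}x).
$$
The minimizer $h_b[x,z]$ is the only solution of $(-d/dt+b^*)(y'+by)=0$ with these end
values, and it depends continuously on $b,x,z$. Reversing time gives
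$Q_b(x,z)=Q_{-b}(z,x)$, so that $Q_b(x,0)=q_{-b}(x)$. If $\lambda_1,\dots,\lambda_n$ are the
eigenvalues of $b$, counted with multiplicity, we set
$$
\Lambda(b)=\max(0,\re\lambda_1,\dots,\re\lambda_n),\qquad
d(b)=\Bigl(\operatorname{tr}b^*b-\sum_{i=1}^n|\lambda_i|^2\Bigr)^{1/2}.
$$
The second quantity is Henrici's departure from normality~\cite{Hen}. It vanishes for normal
matrices, and in particular for $n=1$.

The constants in the following lemma do not depend on $b$. The upper bound in~\eqref{e1} is a
form of the known Nikolskii-type inequalities for exponential sums, and the use of recurrences
in the proof comes from Tur\'an's method; see \cite{Tur,Erd}. Estimate~\eqref{e2} separates
the two ends of an edge, and it is the source of our necessary conditions for matrix systems.

\begin{lemma}\label{l1}
There is a constant $C$, depending only on $n$, such that for all matrices $b$, all
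$x,z\in\CC^n$ and all $y\in W_2^1([0,1];\CC^n)$
\begin{gather}
2\Lambda(b)\le|G_b^{-1}|\le C(1+\Lambda(b)),\label{e1}\\
q_{-b}(x)+q_b(z)\le C\bigl(Q_b(x,z)+|x|^2+|z|^2\bigr),\label{e2}\\
\|y\|\le C(1+d(b))^{n-1}\bigl(\|y'+by\|+|y(0)|+|y(1)|\bigr).\label{e3}
\end{gather}
\end{lemma}

\begin{proof}
For $\eta\in\CC^n$ put $f(t)=e^{-b^*t}\eta$, so that
$\|f\|^2=\langle G_b\eta,\eta\rangle$. For $I\subset\{1,\dots,n\}$ and $h\in\mathbb R$ let
$$
\Pi_I(h)=\prod_{i\in I}\bigl(1-e^{(\bar\lambda_i-b^*)h}\bigr).
$$
If $I$ contains all indices $i$ with $\bar\lambda_i=\mu$, then $\Pi_I(h)$ annihilates the
root subspace of $b^*$ corresponding to $\mu$. Expanding the product gives
\begin{equation}\label{rec}
\Pi_I(h)f(t)=f(t)+\sum_{j=1}^nc_jf(t+jh),
\end{equation}
where $|c_j|\le C$ whenever $h\re\lambda_i\le1$ for all $i\in I$.

Take $I=\{1,\dots,n\}$, $t=0$ and $0<h<h_0:=1/(n+n\Lambda(b))$. The left-hand side
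of~\eqref{rec} vanishes, whence $|\eta|^2\le C\sum_{j=1}^n|f(jh)|^2$. Integrating in $h$, we
get $h_0|\eta|^2\le C\|f\|^2$, which is the upper bound in~\eqref{e1}. If $\Lambda(b)>0$,
then a suitable unit eigenvector $\eta$ of $b^*$ has $\|f\|^2\le1/(2\Lambda(b))$. This is the
lower bound.

To prove~\eqref{e2}, let $\|f\|=1$. Put $I_-=\{i:\re\lambda_i<0\}$, and let $I_+$ be its
complement. The integral of $\sum_{j=1}^n|f(jh)|^2$ over $0<h<1/(2n)$ is at most $n$. Hence
we can fix $h$ in this interval for which the sum is at most $2n^2$. Put
$$
\zeta=\Pi_{I_-}(h)\eta,\qquad g(t)=e^{-b^*t}\zeta=\Pi_{I_-}(h)f(t).
$$
By~\eqref{rec},
$$
|\zeta-\eta|\le C,\qquad\int_0^{1/2}|g(t)|^2\,dt\le C.
$$
For every $r>0$ we have $\Pi_{I_+}(-r)\Pi_{I_-}(h)=0$. Applying~\eqref{rec} to $g$ with the
set $I_+$ and the step $-r$, we obtain $|g(t)|^2\le C\sum_{j=1}^n|g(t-jr)|^2$. Averaging over
$0<r<t/n$ gives
$$
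|g(t)|^2\le C\int_0^t|g(r)|^2\,dr,\quad \tfrac12\le t\le1.
$$
Thus $\|g\|+|g(1)|\le C$ by Gronwall's inequality. Now write
$$
\langle z,\eta\rangle=\langle z,\eta-\zeta\rangle+\langle z-e^{-b}x,\zeta\rangle
+\langle x,g(1)\rangle .
$$
The modulus of the middle term is at most $Q_b(x,z)^{1/2}\|g\|$. Therefore
$$
|\langle z,\eta\rangle|\le C\bigl(|z|+Q_b(x,z)^{1/2}+|x|\bigr).
$$
The supremum of the left-hand side over $\langle G_b\eta,\eta\rangle=1$ is $q_b(z)^{1/2}$.
The bound for $q_{-b}(x)$ follows by reversing time.

For $n=1$ we have $\|y\|\le\|y'+by\|+|y(0)|+|y(1)|$: it suffices to integrate the equation
from the left end if $\re b\ge0$, and from the right end otherwise. For general $n$, bring
$b$ to upper triangular form by a unitary transformation. The off-diagonal entries then have
modulus at most $d(b)$. Applying the scalar inequality to the components of $y$, from the last
to the first, we obtain~\eqref{e3}.
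\end{proof}

We next define the directions in which a trajectory can be varied at a vertex. Let $1\le k<T$,
and let $\xi$ be an $\F_k$-measurable vector. A \emph{continuation} of $\xi$ is a tuple
$[w_j]_{j=k+1}^T$ of $\F_j$-measurable elements of $W_2^1$, matched as in~\eqref{match}, with
$w_{k+1}(0)=\xi$. For $\varepsilon\in\{0,1\}$ put
$$
J_j^\varepsilon(w)=\|\ell_jw\|^2+\varepsilon\|w_j\|^2 .
$$
Let $D_k^\varepsilon$ be the set of those $\xi$ that have a continuation with $w_T(1)=0$ and
$\E_k\sum_{j>k}J_j^\varepsilon(w)<\infty$. Let $H^\varepsilon$ be the space of trajectories
with $w_1(0)=w_T(1)=0$ and $\E\sum_jJ_j^\varepsilon(w)<\infty$. Clearly,
$w_k(1)\in D_k^\varepsilon$ for $w\in H^\varepsilon$. The sets $D_k^\varepsilon$ play the
role of the induced constraints of stochastic programming~\cite{RW}.

The nondegeneracy condition mentioned above requires that, for some constants $M\ge0$ and
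$\delta>0$,
\begin{equation}\label{N}
\mathsf P\bigl(b_{k+1}+b_{k+1}^*\le2M\bigm|\F_k\bigr)\ge\delta,\quad 1\le k<T.\tag{N}
\end{equation}
It holds for every bounded process. It also holds whenever each $b_{k+1}$ is independent of
$\F_k$, whatever the laws of these matrices.

\begin{lemma}\label{l2}
Let \eqref{N} hold. Then every continuation $w$ of an $\F_k$-measurable vector $\xi$ satisfies
\begin{equation}\label{tail}
|\xi|^2+\E_kq_{-b_{k+1}}(\xi)\le C\,\E_k\Bigl(\sum_{j>k}\|\ell_jw\|^2+|w_T(1)|^2\Bigr),
\end{equation}
where $C$ depends only on $n,T,M,\delta$. Consequently,
\begin{equation}\label{D}
D_k^0=\{\xi:\ \E_kq_{-b_{k+1}}(\xi)<\infty\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi_k=\xi$ and $\xi_j=w_j(1)$ for $j>k$. Then
$$
\xi_j=e^{b_{j+1}}\xi_{j+1}-\int_0^1e^{b_{j+1}t}\,\ell_{j+1}w(t)\,dt,\quad k\le j<T .
$$
On the event $\{b_{j+1}+b_{j+1}^*\le2M\}$ we have $|e^{b_{j+1}t}|\le e^M$ for $0\le t\le1$.
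Since $\xi_j$ is $\F_j$-measurable, it follows that
$$
\delta|\xi_j|^2\le2e^{2M}\,\E_j\bigl(|\xi_{j+1}|^2+\|\ell_{j+1}w\|^2\bigr).
$$
By iteration, the right-hand side of~\eqref{tail} bounds both $|\xi_k|^2$ and
$\E_k|\xi_{k+1}|^2$. To obtain~\eqref{tail}, it remains to use~\eqref{e2} and the inequality
$Q_{b_{k+1}}(\xi_k,\xi_{k+1})\le\|\ell_{k+1}w\|^2$. This proves the inclusion $\subset$
in~\eqref{D}. For the opposite inclusion, take $w_{k+1}=h_{b_{k+1}}[\xi,0]$ and $w_j=0$ for
$j>k+1$.
\end{proof}

The vertex conditions that we need are
\begin{equation}\label{K}
\langle u_k(1),\xi\rangle=\E_k\langle u_{k+1}(0),\xi\rangle
\quad\text{for all }\xi\in D_k^\varepsilon,\quad 1\le k<T .
\end{equation}
Here the finiteness of $\E_k|\langle u_{k+1}(0),\xi\rangle|$ is part of the condition. If
each $D_k^\varepsilon$ contains all $\F_k$-measurable vectors, then \eqref{K} becomes
\begin{equation}\label{K0}
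u_k(1)=\E_ku_{k+1}(0),\quad 1\le k<T .
\end{equation}
For $u_k=\ell_ky$ and integrable $b_{k+1}$ this reads
$y_k'(1)+(b_k-\E_kb_{k+1})y_k(1)=\E_ky_{k+1}'(0)$, which is the Kirchhoff-type condition
of~\cite{But25}.

\begin{lemma}\label{l3}
Let $u,g\in W^0$ and $\varepsilon\in\{0,1\}$, with $g=0$ if $\varepsilon=0$. The identity
\begin{equation}\label{weak}
\E\sum_{k=1}^T(u_k,\ell_kw)=\E\sum_{k=1}^T(g_k,w_k)\quad\text{for all }w\in H^\varepsilon
\end{equation}
holds if and only if $u_k\in W_2^1$ and $-u_k'+b_k^*u_k=g_k$ for all $k$, and \eqref{K} is
satisfied.
\end{lemma}

\begin{proof}
Suppose that \eqref{weak} holds. Take $w$ with a single nonzero component
\begin{equation}\label{test}
w_k=\mathbf 1_A\phi,\qquad\phi\in C_0^\infty((0,1);\CC^n),\quad A\in\F_k,\quad
\sup_A|b_k|<\infty .
\end{equation}
Varying $A$, we get $(u_k,\phi'+b_k\phi)=(g_k,\phi)$ almost surely. This holds simultaneously
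for a countable set of $\phi$ that is dense in the $W_2^1$-norm. Hence $u_k\in W_2^1$ and
$-u_k'+b_k^*u_k=g_k$. It remains to prove that, given these equations, \eqref{weak} is
equivalent to~\eqref{K}.

For $w\in H^\varepsilon$ the random variables
$$
Z_j:=(u_j,\ell_jw)-(g_j,w_j)=\langle u_j(1),w_j(1)\rangle-\langle u_j(0),w_j(0)\rangle
$$
are integrable. Put $S_k=Z_k+\dots+Z_T$, so that \eqref{weak} means $\E S_1=0$. Consider the
assertion
\begin{equation}\label{ind}
\E_kS_k=-\langle u_k(0),w_k(0)\rangle\quad\text{for all }w\in H^\varepsilon .
\end{equation}
It is true for $k=T$. If it is true for the index $k+1$, then
$\langle u_{k+1}(0),w_k(1)\rangle$ is integrable and
\begin{equation}\label{step}
\E_kS_k=\langle u_k(1),w_k(1)\rangle-\E_k\langle u_{k+1}(0),w_k(1)\rangle
-\langle u_k(0),w_k(0)\rangle .
\end{equation}
Since $w_k(1)\in D_k^\varepsilon$, the $k$th condition in~\eqref{K} then gives \eqref{ind}
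for the index $k$. Thus \eqref{K} implies \eqref{ind} for $k=1$, which is~\eqref{weak}.

Conversely, let \eqref{weak} hold, and let \eqref{ind} be known for the index $k+1$. Take
$\xi\in D_k^\varepsilon$ and a continuation $w$ as in the definition of $D_k^\varepsilon$.
Complete it by $w_k(t)=t\xi$ and by $w_j=0$ for $j<k$. The events
$$
A_m=\Bigl\{\E_k\sum_{j\ge k}J_j^\varepsilon(w)\le m\Bigr\}\in\F_k,\quad m\in\mathbb N,
$$
exhaust the probability space up to a null set. For every $\F_k$-measurable $A\subset A_m$ we
have $\mathbf 1_Aw\in H^\varepsilon$. Therefore
$\mathbf 1_{A_m}\langle u_{k+1}(0),\xi\rangle$ is integrable, and \eqref{weak}, \eqref{step}
give
$$
\E\,\mathbf 1_A\bigl(\langle u_k(1),\xi\rangle-\E_k\langle u_{k+1}(0),\xi\rangle\bigr)=0 .
$$
This proves the $k$th condition in~\eqref{K}, and with it \eqref{ind} for the index $k$.
Descending induction completes the proof.
\end{proof}

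Let $\mathcal B$ be the boundary value problem of finding a trajectory $y$ with
$J(y)<\infty$, $y_1(0)=\varphi$ and $y_T(1)=\psi$ such that $y_k\in W_2^2$,
\begin{equation}\label{EL}
\mathcal L_ky:=-y_k''+(b_k^*-b_k)y_k'+b_k^*b_ky_k=0,\quad 1\le k\le T,
\end{equation}
and the functions $u_k=\ell_ky$ satisfy \eqref{K} with $\varepsilon=0$.

\begin{theorem}\label{t1}
For arbitrary $b_k$, $\varphi$ and $\psi$, the problems $\mathcal V$ and $\mathcal B$ have
the same solutions.
\end{theorem}

\begin{proof}
If $y$ is admissible in $\mathcal V$, then the set of all admissible trajectories is
$y+H^0$. Hence $y$ is a minimizer if and only if \eqref{weak} holds with $u_k=\ell_ky$, $g=0$
and $\varepsilon=0$. Since $\mathcal L_ky=-u_k'+b_k^*u_k$, the assertion follows from
Lemma~\ref{l3}.
\end{proof}

Define an operator in $W^0$ by $Ly=[\mathcal L_ky]$. Its domain consists of all $y\in H^1$
such that $y_k\in W_2^2$, $[\mathcal L_ky]\in W^0$, and the functions $u_k=\ell_ky$ satisfy
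\eqref{K} with $\varepsilon=1$.

\begin{theorem}\label{t2}
For arbitrary $b_k$, the operator $L$ is self-adjoint and nonnegative. Suppose that \eqref{N}
holds and that the random variables $d(b_k)$ are bounded, the latter being automatic for
$n=1$. Then $L$ is positive definite, $H^1=H^0$ and $D_k^1=D_k^0$.
\end{theorem}

\begin{proof}
The space $H^1$ is dense in $W^0$, since it contains the tuples~\eqref{test}. The form $J$ on
$H^1$ is closed. Indeed, if a sequence of trajectories and the sequence of their controls both
converge in $W^0$, then along a subsequence the components converge in $W_2^1$ almost surely.
So the matching and boundary conditions pass to the limit. By the representation theorem
\cite[Ch.~VI, \S2]{Kato}, the form defines a nonnegative self-adjoint operator. Its graph
consists of the pairs $(y,g)\in H^1\times W^0$ satisfying \eqref{weak} with $u_k=\ell_ky$ and
$\varepsilon=1$. By Lemma~\ref{l3}, this operator is $L$.

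Under the additional assumptions, \eqref{tail} gives $\E|w_k(1)|^2\le CJ(w)$ for $w\in H^0$.
Then \eqref{e3} gives $\|w\|_0^2\le CJ(w)$, so $H^1=H^0$ and $L$ is positive definite. Again
by~\eqref{e3},
$$
\|h_{b_{k+1}}[\xi,0]\|^2\le C\bigl(q_{-b_{k+1}}(\xi)+|\xi|^2\bigr).
$$
Together with~\eqref{D}, this shows that $D_k^0\subset D_k^1$. The opposite inclusion is
obvious.
\end{proof}

We turn to solvability. In view of Theorem~\ref{t1}, the next statement applies equally to
$\mathcal V$ and $\mathcal B$.

\begin{theorem}\label{t3}
{\rm(i)} For arbitrary $b_k$, the problem $\mathcal B$ has at most one solution. It has a
solution if
\begin{equation}\label{reach}
\E\,q_{b_T}(\psi)<\infty,
\end{equation}
and then $J(y)\le q_{-b_1}(\varphi)+\E\,q_{b_T}(\psi)$.

{\rm(ii)} Let \eqref{N} hold. If $\E|\psi|^2<\infty$, then \eqref{reach} is also necessary
for solvability. In particular, $\mathcal B$ is solvable for all nonrandom
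$\varphi,\psi\in\CC^n$ if and only if
$$
\E\,\Lambda(b_T)<\infty .
$$

{\rm(iii)} If \eqref{N} holds and the $d(b_k)$ are bounded, then, with $C$ independent of
$\varphi$ and $\psi$, the solution satisfies
$$
\|y\|_0^2+J(y)\le C\Bigl(|\varphi|^2+\E\bigl[(1+\Lambda(b_T))|\psi|^2\bigr]\Bigr).
$$
\end{theorem}

\begin{proof}
By variation of constants, each $u\in W^0$ is the control of exactly one trajectory starting
at $\varphi$. The controls for which it ends at $\psi$ form an affine subset of $W^0$. This
subset is closed: a convergent sequence has a subsequence whose components converge in
$L_2(0,1)$ almost surely, and for fixed coefficients the final state depends continuously on
the control. If the subset is nonempty, it therefore has exactly one element of least norm.
Under~\eqref{reach} it contains the control of the trajectory
\begin{equation}\label{y0}
y^0=\bigl[h_{b_1}[\varphi,0],\,0,\dots,0,\,h_{b_T}[0,\psi]\bigr],
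\end{equation}
for which $J(y^0)=q_{-b_1}(\varphi)+\E q_{b_T}(\psi)$. This proves (i).

Let \eqref{N} hold, and let $y$ be a solution. By~\eqref{tail},
\begin{equation}\label{vert}
\E|y_k(1)|^2\le C\bigl(J(y)+\E|\psi|^2\bigr),\quad 1\le k\le T .
\end{equation}
Applying \eqref{e2} on the last tier, we obtain
$\E q_{b_T}(\psi)\le C(J(y)+\E|\psi|^2)$. Thus \eqref{reach} is necessary. It holds for all
nonrandom $\psi$ exactly when $\E\operatorname{tr}G_{b_T}^{-1}<\infty$, and by~\eqref{e1}
this means that $\E\Lambda(b_T)<\infty$. Finally, (iii) follows from (i), \eqref{e1},
\eqref{e3} and~\eqref{vert}.
\end{proof}

The following theorem determines when the conclusions of~\cite{But25} keep their original
form, that is, with the conditions~\eqref{K0} and in the spaces $W^s$.

\begin{theorem}\label{t4}
For $1\le k<T$, let $b_{k+1}$ be independent of $\F_k$ and have the same law as a random
matrix $\theta$. Let the data $\varphi,\psi$ be nonrandom.

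{\rm(i)} The problem $\mathcal V$ has, for all $\varphi,\psi$, a solution satisfying
\eqref{K0} if and only if $\E\max_i|\re\lambda_i(\theta)|<\infty$.

{\rm(ii)} Let $n=1$ and $s\in\mathbb N$. The problem $\mathcal V$ has, for all
$\varphi,\psi$, a solution in $W^s$ if and only if
$$
m_s:=\E\frac{|\theta|^{2s}}{1+|\re\theta|}<\infty .
$$
In this case \eqref{K0} holds and $\|y\|_s\le C(|\varphi|+|\psi|)$.

{\rm(iii)} Let $n=1$. The problem \eqref{match}, \eqref{K0}, \eqref{EL} with
$y_1(0)=\varphi$, $y_T(1)=\psi$ has a unique solution in $W^2$ for all $\varphi,\psi$ if and
only if $m_2<\infty$. This solution is then the solution of $\mathcal V$.
\end{theorem}

\begin{proof}
(i) The stated condition means that both $\E\Lambda(\theta)$ and $\E\Lambda(-\theta)$ are
finite. By Theorem~\ref{t3}, finiteness of the first is equivalent to solvability for all
data. If the second is finite, then by \eqref{e1} and~\eqref{D} the set $D_k^0$ contains all
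$\F_k$-measurable vectors, and Theorem~\ref{t1} gives~\eqref{K0}.

Suppose that $\E\Lambda(-\theta)=\infty$. By the same formulas, $D_1^0$ is a proper subspace
of $\CC^n$. For $\psi=0$ the solution exists and depends linearly on $\varphi$, and
$y_1(1)\in D_1^0$. Hence $y_1(1)=0$ for some $\varphi\ne0$. For this $\varphi$, minimality
gives $y_k=0$ for $k\ge2$. On the other hand, $u_1(t)=e^{b_1^*t}u_1(0)$ is not identically
zero, because $e^{-b_1}\varphi\ne0$. So $u_1(1)\ne0=u_2(0)$, and \eqref{K0} fails.

(ii) Let $b=a+i\omega\in\CC$ and $h=h_b[x,z]$. We first show that
\begin{equation}\label{sob}
\|h\|^2_{W_2^s[0,1]}\asymp\frac{(1+|b|)^{2s}}{1+|a|}\,\bigl(|x|^2+|z|^2\bigr),
\end{equation}
with constants depending only on $s$. We have $h=e^{-i\omega t}v$, where $v''=a^2v$. For
$|a|\le1$, compactness gives $\|v\|_{W_2^s}\asymp\|v\|\asymp|x|+|z|$. Since
$h^{(j)}=e^{-i\omega t}(d/dt-i\omega)^jv$, the upper bound follows. The lower bound follows
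from $\|h\|=\|v\|$ and
$$
\|h^{(s)}\|\ge\bigl(|\omega|^s-C(1+|\omega|)^{s-1}\bigr)\|v\|.
$$
For $|a|\ge1$ write
$$
h(t)=c_1e^{(-|a|-i\omega)t}+c_2e^{(|a|-i\omega)(t-1)},\qquad
|c_1|^2+|c_2|^2\asymp|x|^2+|z|^2 .
$$
Both exponents have modulus $|b|$, and the squared norms of both exponentials are comparable
to $1/|a|$. The cosine of the angle between them is $a/\sinh a\le1/\sinh1<1$. Thus
$\|h^{(j)}\|^2\asymp|b|^{2j}|a|^{-1}(|x|^2+|z|^2)$, and \eqref{sob} is proved.

Applying \eqref{sob} to $y_T$ with $\psi=1$, we see that $m_s<\infty$ is necessary.
Conversely, let $m_s<\infty$. Then $\E|\theta|<\infty$, so by (i) the solution exists and
satisfies~\eqref{K0}. Put $x_0=\varphi$ and $x_k=y_k(1)$. In view of~\eqref{sob}, it suffices
to show that $|x_k|\le C(|\varphi|+|\psi|)$ with a nonrandom $C$.

Fix $1\le k<T$. On any event from $\F_k$ we may replace $y_k,\dots,y_T$ by
$h_{b_k}[x_{k-1},0],0,\dots,0,h_{b_T}[0,\psi]$. Minimality therefore gives, almost surely,
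$$
Q_{b_k}(x_{k-1},x_k)+\E_k\sum_{j>k}\|u_j\|^2\le Q_{b_k}(x_{k-1},0)+\E q_\theta(\psi).
$$
For $n=1$ we have $G_b^{-1}|e^{-b}|=a/\sinh a\le1$, and so
$Q_b(x,0)-Q_b(x,z)\le2|x||z|$. Combining this with~\eqref{tail}, we get
$|x_k|^2\le C(|x_{k-1}||x_k|+|\psi|^2)$. Hence $|x_k|\le C(|x_{k-1}|+|\psi|)$, and the
required bound follows by induction.

(iii) Necessity follows from \eqref{sob} as before, and existence follows from (ii). Let
$y\in W^2$ be any solution. By \eqref{e1} and by \eqref{sob} with $s=1$,
$$
\|\ell_ky\|^2=Q_{b_k}(y_k(0),y_k(1))\le C(1+|\re b_k|)\bigl(|y_k(0)|^2+|y_k(1)|^2\bigr)
\le C\|y_k\|^2_{W_2^1}.
$$
Hence $J(y)<\infty$, and $y$ is the unique solution of $\mathcal B$.
\end{proof}

\medskip
So far the switching moments have been known in advance. Now let $n=1$, let $T>0$ be
arbitrary, and let $\tau_1<\tau_2<\dots$ be the points of a Poisson process of intensity
$\nu>0$, with $\tau_0=0$. Put $b(t)=\theta_j$ for $\tau_j\le t<\tau_{j+1}$. Here
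$\theta_0\in\CC$ is fixed, and $\theta_1,\theta_2,\dots$ are independent copies of $\theta$,
independent of the Poisson process. A control is admissible if $\E\int_0^T|u|^2\,dt<\infty$
and
$$
u(t)=U_j(t;\tau_1,\theta_1,\dots,\tau_j,\theta_j),\quad\tau_j\le t<\tau_{j+1},
$$
with Borel functions $U_j$. It is optimal if it has the least expected energy among the
admissible controls for which \eqref{sys} holds almost surely.

\begin{theorem}\label{t5}
In the scalar Poisson model, let $\varphi,\psi\in\CC$. If $\psi\ne0$, then an optimal control
exists if and only if
\begin{equation}\label{log}
\E\bigl(|\re\theta|+\ln(1+|\theta|)\bigr)<\infty .
\end{equation}
If $\psi=0\ne\varphi$, then it exists if and only if $\E\Lambda(-\theta)<\infty$. The optimal
control is unique whenever it exists.
\end{theorem}

\begin{proof}
The admissible controls form a closed subspace of $L_2(dt\times\mathsf P)$. As in
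Theorem~\ref{t3}, it suffices to decide whether at least one of them leads from $\varphi$ to
$\psi$. Write $\theta=a+i\omega$. On an interval of length $s$ with the constant coefficient
$\theta$, the least energy of a transfer from $x$ to $z$ is
\begin{equation}\label{Qs}
\begin{split}
Q^s_\theta(x,z)&=\frac{2a\,|z-e^{-\theta s}x|^2}{1-e^{-2as}}\\
&=\frac{a\,|e^{i\omega s}z-x|^2}{\sinh as}
+a\Bigl(\tanh\frac{as}2+1\Bigr)|z|^2+a\Bigl(\tanh\frac{as}2-1\Bigr)|x|^2 .
\end{split}
\end{equation}
Here and below the case $a=0$ is understood as a limit. Since $0\le1/r-1/\sinh r\le1$ for
$r>0$, we have
\begin{equation}\label{Qa}
\Bigl|Q^s_\theta(x,z)-\frac{|e^{i\omega s}z-x|^2}{s}\Bigr|\le4|a|\bigl(|x|^2+|z|^2\bigr).
\end{equation}
We shall also use the elementary relations
\begin{gather}
2\Lambda(-\theta)|x|^2\le Q^s_\theta(x,0)\le\bigl(2\Lambda(-\theta)+1/s\bigr)|x|^2,\label{Q0}\\
\int_0^T|e^{i\omega s}-1|^2\,\frac{ds}s=2\ln(1+|\omega|)+O(1),\quad\omega\in\mathbb R.
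\label{osc}
\end{gather}

\emph{Necessity.} Let an admissible control lead to $\psi$, and let $Y$ be its nonrandom
trajectory on the event that no switching occurs. This event has positive probability, so
$Y\in W_2^1[0,T]$, $Y(0)=\varphi$ and $Y(T)=\psi$. Given that exactly one switching occurs,
its moment is uniform on $(0,T)$. Hence
\begin{equation}\label{one}
\int_0^T\E\,Q^s_\theta(Y(T-s),\psi)\,ds<\infty .
\end{equation}
Choose $s$ for which the integrand is finite and $x:=Y(T-s)\ne0$. If $\psi=0$, then
\eqref{Q0} gives $\E\Lambda(-\theta)<\infty$.

Let $\psi\ne0$. By~\eqref{Qs}, $Q_\theta^s(x,\psi)\ge|a|\min(|x|^2,|\psi|^2)-C$ with $C$
independent of $\theta$. Thus $\E|a|<\infty$. Moreover, $|Y(T-s)-\psi|^2\le Cs$ for all
$s\in(0,T)$. It now follows from \eqref{Qa} and~\eqref{one} that the integral in~\eqref{osc}
has finite expectation. This proves~\eqref{log}.

\emph{Sufficiency.} At each moment $\tau_j<T$, $j\ge0$, start the control that would transfer
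$y(\tau_j)$ to $\psi$ with least energy if no further switching occurred. There are finitely
many switchings before $T$, so $y(T)=\psi$. The process $y$ is continuous and adapted. By the
compensation formula for the marked Poisson process,
\begin{equation}\label{comp}
\begin{split}
\E\int_0^T|u|^2dt&\le\E\sum_{\tau_j<T}Q^{T-\tau_j}_{\theta_j}(y(\tau_j),\psi)\\
&=Q^T_{\theta_0}(\varphi,\psi)+\nu\int_0^T\E\,Q^s_\theta(y(T-s),\psi)\,ds,
\end{split}
\end{equation}
where $\theta$ is independent of $y$. Let $\tau_j\le T-s\le\tau_{j+1}$, $r=T-\tau_j$ and
$\theta_j=a_j+i\omega_j$. Then
$$
y(T-s)=e^{i\omega_js}\,\frac{\sinh a_j(r-s)}{\sinh a_jr}\,\psi
+e^{-i\omega_j(r-s)}\,\frac{\sinh a_js}{\sinh a_jr}\,y(\tau_j).
$$
By convexity, the two fractions lie in $[0,1-s/r]$ and $[0,s/r]$, respectively. If $\psi=0$,
induction on $j$ gives $|y(T-s)|\le|\varphi|s/T$, and \eqref{comp} is finite by~\eqref{Q0}.

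Let $\psi\ne0$, and assume~\eqref{log}. Induction on $j$ gives
$|y|\le R:=\max(|\varphi|,|\psi|)$. Again by convexity, the first fraction is at least
$1-|a_j|s\coth(|a_j|r)\ge1-|a_j|s-s/r$. Therefore
$$
|y(T-s)-\psi|\le2R\bigl(\min(1,|b(T-s)|s)+s/r\bigr).
$$
For fixed $s$, the law of $r$ consists of an atom at $T$ and a density not exceeding $\nu$ on
$(s,T)$. Hence $\E(s/r)^2\le s^2/T^2+\nu s$. The law of $b(T-s)$ is a mixture of the point
mass at $\theta_0$ and the law of $\theta$. Also,
$\int_0^T\min(1,cs)^2\,ds/s\le C+\ln(1+c)$ for $c\ge0$. Consequently,
$$
\int_0^T\E|y(T-s)-\psi|^2\,\frac{ds}s<\infty .
$$
Together with \eqref{Qa} and~\eqref{osc}, this shows that \eqref{comp} is finite.
\end{proof}

We return to discrete time to illustrate the new effects and the role of the assumptions.

\medskip
{\sc Example 1.} In the setting of Theorem~\ref{t4}, let $n=1$ and $\theta=-2^l$ with
probability $2^{-l}$, $l\in\mathbb N$. Since $\Lambda(\theta)=0$, the problem $\mathcal V$ is
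uniquely solvable for all $\varphi,\psi\in\CC$. However, $D_k^0=\{0\}$ by \eqref{e1}
and~\eqref{D}. The solution differs from~\eqref{y0} by an element of $H^0$, so it vanishes at
every internal vertex and hence equals~\eqref{y0}. The Kirchhoff conditions have thus turned
into Dirichlet conditions. For the unweighted Laplacian, a similar degeneration at a vertex of
infinite degree was found by D.~Lenz, C.~Schubert and I.~Veseli\'c~\cite[Theorem~3.2]{LSV}.

\medskip
{\sc Example 2.} In the same setting, let $n=2$ and
$\theta=\left(\begin{smallmatrix}0&\rho\\0&0\end{smallmatrix}\right)$, where $\rho\ge1$ is any
unbounded random variable. By Theorem~\ref{t4}(i), the optimal trajectory exists and
satisfies~\eqref{K0}, however heavy the tail of $\rho$ is. Let $\rho_T$ be the nonzero entry
of $b_T$, and let $0\ne\phi\in C_0^\infty(0,1)$. Put
$w_T=\mathbf 1_{\{\rho_T>m\}}(\phi,-\phi'/\rho_T)^\top$ and $w_k=0$ for $k<T$. Then
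$\ell_Tw=\mathbf 1_{\{\rho_T>m\}}(0,-\phi''/\rho_T)^\top$, so that
$J(w)\le Cm^{-2}\|w\|_0^2$. Hence the condition on $d(b_k)$ cannot be omitted from the second
assertion of Theorem~\ref{t2}.

\medskip
{\sc Example 3.} Let $n=1$, $T=3$, $b_1=0$, $b_2=-\rho$ and $b_3=\rho$. Here $\rho\ge1$,
$\E\rho=\infty$, and $\F_2=\F_3$ is generated by $\rho$. Any $\psi\in\CC$ is reached by
arriving at $\psi$ at time $1$ and then switching the control off, although
$\E\Lambda(b_3)=\infty$. Further, put $w_1=0$,
$w_2(t)=\mathbf 1_{\{\rho>m\}}e^{-\rho}(e^{\rho t}-1)$ and $w_3(t)=w_2(1-t)$. On the event
$\{\rho>m\}$ we have $|\ell_2w|=|\ell_3w|=\rho e^{-\rho}$ and $\|w_2\|^2\ge c/\rho$ with an
absolute constant $c>0$. So $J(w)/\|w\|_0^2\to0$ as $m\to\infty$. Thus \eqref{N} can be
omitted neither from Theorem~\ref{t3}(ii) nor from the second assertion of Theorem~\ref{t2}.

\begin{remark}
For bounded $b_k$, condition \eqref{N} holds, the $d(b_k)$ are bounded, and \eqref{K}
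coincides with~\eqref{K0}. Moreover, $\|y\|_1^2\asymp\|y\|_0^2+J(y)$, and a tuple $y\in W^1$
with $[\mathcal L_ky]\in W^0$ lies in $W^2$. Hence Theorems~\ref{t1}--\ref{t3} contain
Theorems~1--3 of~\cite{But25}, together with their extensions to dependent coefficients and
bounded random targets noted there. By Theorem~\ref{t4}(iii), in the basic model
of~\cite{But25} the exact replacement for the hypothesis $\sup_l|\theta_l|<\infty$ in the
theorem on unique solvability in $W^2_{2,\alpha}$ is
$$
\sum_{l=1}^\infty\frac{p_l\,|\theta_l|^4}{1+|\re\theta_l|}<\infty,
$$
where $p_l$ is the probability of the value $\theta_l$. For real $\theta_l$ this is
finiteness of the third absolute moment, and for purely imaginary $\theta_l$ it is finiteness
of the fourth.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Kras} N.\,N.~Krasovskii, \emph{Theory of Control of Motion}, Nauka, Moscow, 1968
(in Russian).

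\bibitem{Skub} A.\,L.~Skubachevskii, ``On the problem of damping a control system with
aftereffect'', \emph{Dokl. Akad. Nauk} \textbf{335}:2 (1994), 157--160.

\bibitem{But23} S.~Buterin, ``On damping a control system with global aftereffect on quantum
graphs: Stochastic interpretation'', \emph{Math. Methods Appl. Sci.} (2024);
arXiv:2308.00496.

\bibitem{But24} S.\,A.~Buterin, ``On damping a control system of arbitrary order with global
aftereffect on a tree'', \emph{Math. Notes} \textbf{115}:6 (2024), 877--896.

\bibitem{Led} A.~Lednov, ``On damping a delay control system with global contraction on a
temporal graph'', arXiv:2509.02608.

\bibitem{But25} S.\,A.~Buterin, ``Control system on an infinite temporal tree'',
\emph{Math. Notes} \textbf{117}:3 (2025), 473--477; arXiv:2410.12044.

\bibitem{BV} P.~Bank, M.~Vo\ss, ``Linear quadratic stochastic control problems with
stochastic terminal constraint'', \emph{SIAM J. Control Optim.} \textbf{56} (2018), 672--699.

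\bibitem{AKPP} J.~Ackermann, T.~Kruse, P.~Petrov, A.~Popier, ``Matrix Riccati BSDEs with
singular terminal condition and stochastic LQ control with linear terminal constraint'',
arXiv:2601.03747.

\bibitem{Hen} P.~Henrici, ``Bounds for iterates, inverses, spectral variation and fields of
values of non-normal matrices'', \emph{Numer. Math.} \textbf{4} (1962), 24--40.

\bibitem{Tur} P.~Tur\'an, \emph{On a New Method of Analysis and Its Applications}, Wiley,
New York, 1984.

\bibitem{Erd} T.~Erd\'elyi, ``Inequalities for exponential sums'', arXiv:1602.02315.

\bibitem{RW} R.\,T.~Rockafellar, R.\,J.-B.~Wets, ``Stochastic convex programming: relatively
complete recourse and induced feasibility'', \emph{SIAM J. Control Optim.} \textbf{14} (1976),
574--589.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, Springer, Berlin,
1966.

\bibitem{LSV} D.~Lenz, C.~Schubert, I.~Veseli\'c, ``Unbounded quantum graphs with unbounded
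boundary conditions'', arXiv:1205.1944.

\end{thebibliography}

\end{document}
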